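\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Last Iterate of Stochastic Mirror Descent\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Riemannian Mirror Descent (SRMD) takes noisy gradient steps through local reparameterizations of a manifold. For smooth geodesically convex objectives, Jiang, Shi and Tan bounded the error of its last iterate by $\mathcal O(T^{-1/3})$, assuming that the iterates stay in a compact set. We determine the worst-case error of the last iterate, up to universal constants, for every step-size schedule below an explicit threshold. No bound on the iterates is needed. In particular, linearly decaying steps give the optimal rate $\mathcal O(T^{-1/2})$, without averaging, projection or minibatching. A high-probability version requires convexity only on a ball around a minimizer. Our bounds involve a lower bound on the curvature, and this cannot be avoided. We construct three-dimensional Hadamard manifolds on which the dependence on curvature is attained, even for adaptive step sizes. When the curvature is unrestricted, SRMD therefore has no convergence rate in terms of the initial distance.
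\end{abstract}

\textbf{Keywords:} Mirror descent, Riemannian optimization, Last-iterate convergence, Lower bounds

\textbf{MSC codes:} 65K05, 90C15, 90C30

\section{Introduction}
We consider the problem
\[
\min_{x\in\M}f(x)
\]
on a complete Riemannian manifold $\M$, when $f$ is smooth and geodesically convex and only unbiased estimates of its gradient are available. Practical methods usually replace the exponential map by a cheaper map, and return the final iterate rather than a geodesic average. Our aim is to find the price of these two choices.

Mirror descent originates with Nemirovski and Yudin \cite{NY}. Jiang, Shi and Tan \cite{JST} carried it over to manifolds by means of local reparameterizations. Their framework covers geodesic gradient descent and the Cayley method of Wen and Yin \cite{WY}. For its stochastic version, SRMD, with constant step $\eta$ and noise variance $\sigma^2$, they prove
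\begin{equation}\label{eq:old}
\E f(x_T)-f(x^*)=\mathcal O\Big(\frac1{\eta T}+\sigma^2\eta^2T\Big),
\end{equation}
which is at best $\mathcal O(T^{-1/3})$ \cite[Theorem 2]{JST}. The constant depends on the diameter of a compact convex set that is assumed to contain all iterates.

Much more is known in linear spaces. Last-iterate bounds go back to Moulines and Bach \cite{MB} and Shamir and Zhang \cite{SZ}. Zamani and Glineur \cite{ZG} showed that linearly decaying steps are optimal for the subgradient method. Liu and Zhou \cite{LZ} used such steps to obtain the rate $\mathcal O(T^{-1/2})$ for stochastic mirror descent, in expectation and with high probability. Recently, Grimmer and Shen \cite{GS} found the exact worst case of Euclidean stochastic gradient descent on smooth convex functions for general schedules.

On manifolds, Zhang and Sra \cite{ZS} obtained the rate $\mathcal O(T^{-1/2})$ for averaged iterates, using the exponential map on a bounded domain. Shu et al.\ \cite{Shu} study a modified stochastic method on Hadamard manifolds. Mart\'inez-Rubio, Roux and Pokutta \cite{MRP} removed the assumption of bounded iterates for deterministic gradient descent. Curvature-dependent lower bounds for exact oracles on hyperbolic space appear in \cite{CB,Cr,Wu}. We know of no earlier $\mathcal O(T^{-1/2})$ bound for the last iterate of SRMD on geodesically convex objectives, even with the exponential map.

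Let $R$ bound the initial distance to a minimizer, let the curvature be at least $-\kappa^2$, and let $L_\Phi$ measure the deviation of a mirror step from a geodesic step. Put $\omega=\kappa+L_\Phi$, and let $L$ be the effective smoothness constant in \eqref{eq:L}. We prove the following.
\begin{itemize}
\item With linearly decaying steps, the last iterate of SRMD satisfies
\[
\E f(x_T)-f(x^*)=\mathcal O\Big(\frac{LR^2}{T}+\sigma R\sqrt{\frac{1+\omega R}{T}}\Big).
\]
This raises the exponent in \cite{JST} from $1/3$ to the optimal value $1/2$ under the hypotheses made there on the problem. It also holds on unbounded domains.
\item For every schedule with $\eta_t\le1/(16L)$, we give the worst-case error up to universal constants. It consists of the two terms familiar from the Euclidean theory and a new geometric term.
\item For bounded noise, we prove a high-probability bound when $f$ is convex only on a ball of radius $\mathcal O(R)$. That the iterates remain in this ball is part of the conclusion.
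\item Even with exact geodesic steps, adaptive step sizes and a smoothness constant independent of $\kappa$, the error can be of order $\sigma R\min\{1,\sqrt{\kappa R/T}\}$. Hence the compactness assumption of \cite{JST} cannot be dropped without some other control on the geometry.
\end{itemize}

\textbf{Outline.} Section~\ref{sec:pre} fixes notation. Section~\ref{sec:algo} describes the algorithm and states the results. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:con} lists some remaining questions.

\section{Notation and Theoretical Background}\label{sec:pre}
Throughout, $\M$ is connected, complete and without boundary. We write $d_\M$ for its distance, $\Exp$ for its exponential map, and $\mathcal N_r(x)$ for the closed ball of radius $r$ about $x$. Base points are omitted from norms and inner products. The letter $C$ denotes a universal constant, and $X\asymp Y$ means $Y/C\le X\le CY$.

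\begin{definition}
A set $A\subseteq\M$ is geodesically convex if it contains every minimizing geodesic between two of its points. A function is geodesically convex on $A$ if it is convex along all these geodesics.
\end{definition}

\begin{definition}
A $C^1$ function $f$ is $L_f$-smooth on $A$ if $\|\Gamma_x^y\nabla f(x)-\nabla f(y)\|\le L_fd_\M(x,y)$ for all $x,y\in A$, where $\Gamma_x^y$ is parallel transport along any minimizing geodesic from $x$ to $y$.
\end{definition}

Let $f$ have both properties. If $x,z\in A$ and $s\mapsto\Exp_x(sq)$, $s\in[0,1]$, is a minimizing geodesic from $x$ to $z$, then
\begin{equation}\label{eq:convex}
\ip{\nabla f(x)}{q}\le f(z)-f(x).
\end{equation}
Since geodesics are locally minimizing, every geodesic $s\mapsto\Exp_x(sv)$, $s\in[0,1]$, contained in $A$ satisfies
\begin{equation}\label{eq:smooth}
f(\Exp_xv)\le f(x)+\ip{\nabla f(x)}{v}+\tfrac{L_f}2\|v\|^2.
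\end{equation}

\section{Stochastic Riemannian Mirror Descent: Algorithm and Convergence Theorems}\label{sec:algo}

\subsection{Algorithm Framework and Main Theorem}
At iteration $t$, SRMD \cite{JST} selects a diffeomorphism $\varphi_t$ from a neighborhood of $x_t$ to a manifold equipped with a retraction $\mathcal R^t$. With
\[
\hat{\mathcal R}^t_x(u)=\varphi_t^{-1}\big(\mathcal R^t_{\varphi_t(x)}(D\varphi_t(x)[u])\big),
\]
the update is
\[
x_{t+1}=\hat{\mathcal R}^t_{x_t}(-\eta_tg_t),\qquad g_t=\nabla f(x_t,\xi_t),\qquad t=0,\dots,T-1.
\]
The point $x_0$ is deterministic and the $\xi_t$ are i.i.d. We write $n_t=g_t-\nabla f(x_t)$, and $\E_t$ for the expectation given $\xi_0,\dots,\xi_{t-1}$.

\begin{assumption}[Objective]\label{a:f}
A closed geodesically convex set $A$, possibly unbounded, contains $x_0$ and a point $x^*$ with $\nabla f(x^*)=0$ and $d_\M(x_0,x^*)\le R$. On $A$, the function $f$ is geodesically convex and $L_f$-smooth, $\|\nabla f\|\le G$, and all sectional curvatures are at least $-\kappa^2$, where $\kappa\ge0$.
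\end{assumption}

\begin{assumption}[Mirror maps]\label{a:R}
There are $L_\Phi\ge0$ and $r\in(0,\infty]$ with the following property. If $x_t\in A$ and $\|u\|\le r$, then $\hat{\mathcal R}^t_{x_t}(u)$ is the endpoint of a minimizing geodesic $s\mapsto\Exp_{x_t}(sv)$, $s\in[0,1]$, with $\|v-u\|\le\frac{L_\Phi}2\|u\|^2$.
\end{assumption}

\begin{assumption}[Oracle]\label{a:g}
If $x_t\in A$, then $\E_tn_t=0$, $\E_t\|n_t\|^2\le\sigma^2$ and $\|g_t\|\le G$.
\end{assumption}

\begin{remark}\label{rem:source}
These assumptions hold in the convex case of \cite[Theorem 2]{JST}. There $A$ is compact, so a finite $\kappa$ exists and one may take $R=\operatorname{diam}A$. Assumption~\ref{a:R} follows from Assumption 1 and Lemma 2 of that paper.
\end{remark}

By \eqref{eq:convex}, $f^*=f(x^*)$ is the minimum of $f$ on $A$. Put $\omega=\kappa+L_\Phi$, and fix a positive number
\begin{equation}\label{eq:L}
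L\ge\max\{L_f,\ \omega G,\ G/r\}.
\end{equation}
A deterministic schedule is \emph{admissible} if $0<\eta_t\le1/(16L)$ for all $t$. For such a schedule, let
\[
\tau_t=\frac1L+\sum_{s=t}^{T-1}\eta_s,\qquad
Q=\sum_{t=0}^{T-1}\eta_t^2,\qquad
V=\sum_{t=0}^{T-1}\frac{\eta_t^2}{\tau_t},\qquad
W=\sum_{s,t=0}^{T-1}\frac{\eta_s^2\eta_t^2}{\max\{\tau_s,\tau_t\}},
\]
and
\[
\mathcal E=\min\Big\{GR,\frac{R^2}{\tau_0}\Big\}+\sigma^2V+\omega^2\sigma^4W.
\]

\begin{theorem}[Convergence of SRMD]\label{thm:upper}
Let Assumptions~\ref{a:f}--\ref{a:g} hold, and let the schedule be admissible. Suppose that the iterates lie in $A$ almost surely, which is automatic if $A=\M$. Then
\[
\E f(x_T)-f^*\le\min\Big\{GR,\frac{6R^2}{\tau_0}\Big\}+34\sigma^2V+544\,\omega^2\sigma^4W\le544\,\mathcal E.
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:upper}:
\begin{enumerate}
\item (Linear decay) If $\eta_t=\eta(1-t/T)$ with $\eta=\min\big\{\frac1{16L},\frac{R}{\sigma\sqrt{(1+\omega R)T}}\big\}$, then
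\[
\E f(x_T)-f^*\le C\Big(\frac{LR^2}T+\sigma R\sqrt{\frac{1+\omega R}T}\Big).
\]
\item (Constant step) If $\eta_t\equiv\eta$, then
\[
\E f(x_T)-f^*\le C\Big(\frac{R^2}{\eta T}+\sigma^2\eta\log(1+L\eta T)+\omega^2\sigma^4\eta^3T\Big).
\]
\end{enumerate}
\end{corollary}

So \eqref{eq:old} improves even for constant steps: $\eta\propto(T\log T)^{-1/2}$ gives $\mathcal O(\sqrt{\log T/T})$. The exponent $1/2$ cannot be improved by any method, already in Euclidean space \cite{NY}.

\subsection{Local Convexity and High Probability}
On a compact manifold, such as a Stiefel manifold, a nonconstant objective can be convex only locally. In that setting one has to prove that the iterates stay where $f$ is convex.

\begin{theorem}[Local convergence]\label{thm:local}
Let Assumptions~\ref{a:f}--\ref{a:g} hold, with $\|n_t\|\le\sigma$ whenever $x_t\in A$, and let the schedule be admissible. For $\delta\in(0,1)$ put
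\[
\Lambda=\log(2/\delta),\qquad\varrho=4R+12\sigma\sqrt{Q\Lambda}+23\,\omega\sigma^2Q.
\]
If $\mathcal N_{2\varrho}(x^*)\subseteq A$, then with probability at least $1-\delta$,
\[
\max_{t\le T}d_\M(x_t,x^*)\le\varrho\qquad\text{and}\qquad f(x_T)-f^*\le C(\mathcal E+\sigma^2V\Lambda).
\]
In particular, use the schedule of Corollary~\ref{cor:rate}(1) with $1+\omega R+\Lambda$ in place of $1+\omega R$. Then it suffices that $\mathcal N_{80R}(x^*)\subseteq A$, and with probability at least $1-\delta$,
\[
f(x_T)-f^*\le C\Big(\frac{LR^2}T+\sigma R\sqrt{\frac{1+\omega R+\log(2/\delta)}T}\Big).
\]
\end{theorem}

\subsection{Sharpness}
The first two terms of $\mathcal E$ correspond to the Euclidean bounds of \cite{LZ,GS}. The third arises because centered noise can produce a drift of order $\omega\sigma^2\eta_t^2$ in one step. All three are attained, for each schedule separately.

\begin{theorem}[Sharpness for every schedule]\label{thm:lower}
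Fix $L,G,R>0$, $0\le\sigma\le G$, $0\le\omega\le L/G$ and an admissible schedule. There is an instance satisfying the hypotheses of Theorem~\ref{thm:upper}, with $A=\M$ a Euclidean space, $\kappa=0$ and $L_\Phi=\omega$, for which
\[
\E f(x_T)-f^*\ge\mathcal E/C.
\]
Hence the worst-case error for these parameters is $\asymp\mathcal E$. Moreover, the infimum over admissible schedules is
\begin{equation}\label{eq:inf}
\inf\mathcal E\asymp\min\Big\{GR,\ LR^2,\ \frac{LR^2}T+\sigma R\sqrt{\frac{1+\omega R}T}\Big\}.
\end{equation}
\end{theorem}

In Theorem~\ref{thm:lower} the drift comes from the mirror maps. The next result shows that curvature alone has the same effect on the best rate.

\begin{theorem}[Necessity of the curvature term]\label{thm:curv}
Let $\sigma,R>0$, $T\ge1$ and $\kappa\ge30/R$. There exist a three-dimensional Hadamard manifold with curvature in $[-\kappa^2,0]$, a $C^\infty$ function $f$, an oracle and a point $x_0$ with the following properties. Assumptions~\ref{a:f}--\ref{a:g} hold with $A=\M$, $L_f=\sigma/R$, $G=2\sigma$ and $\hat{\mathcal R}^t=\Exp$. For every realization of the noise and all $\eta_0,\dots,\eta_{T-1}\in[0,1/L_f]$,
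\[
\min_{t\le T}f(x_t)-f^*\ge\frac{\sigma R}{4000}\min\Big\{1,\sqrt{\frac{\kappa R}T}\Big\}.
\]
\end{theorem}

\begin{remark}
The bound is pathwise, so it covers adaptive step sizes. It matches Corollary~\ref{cor:rate}(1), applied with $L=2\kappa\sigma$, throughout the range $30\le\kappa R\le T$. For $\kappa R\ge T$ the error stays above $\sigma R/4000$. Thus no bound that depends only on $(L_f,G,\sigma,R,T)$ tends to zero. Hyperbolic space cannot exhibit this, because there smoothness forces $f(x_0)-f^*\le CL_fR^2/(1+\kappa R)$ \cite[Proposition 13]{CB}.
\end{remark}

\section{Convergence Analysis}\label{sec:upper}
Our potential is a variant of the Moreau envelope with a shrinking parameter. Such envelopes appear in Euclidean last-iterate analyses \cite{GS,OPW}, and are related to the moving comparison points of \cite{ZG,LZ}. The difficulty on a manifold is an extra error of order $\omega\,d_\M(x_t,z)\eta_t^2\|g_t\|^2$, where the distance to the comparison point $z$ is not bounded in advance. We cancel its deterministic part by tilting the distance with function values, and absorb its noise part into the parameter of the envelope.

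We start with a standard comparison inequality; compare \cite{ZS}. We include the proof because the curvature bound is assumed only on $A$ and cut points are allowed.

\begin{lemma}\label{lem:cos}
Let $\gamma(s)=\Exp_x(sv)$, $s\in[0,1]$, lie in $A$. Let $z\in A$ and $d=d_\M(x,z)$, and let $q$ be as in \eqref{eq:convex}. Then
\[
d_\M(\gamma(1),z)^2\le d^2-2\ip vq+\big(1+\kappa d+\kappa\|v\|\big)\|v\|^2.
\]
\end{lemma}
\begin{proof}
Denote the last term by $M$. Fix $s$, and let $c:[0,1]\to A$ be a minimizing geodesic from $z$ to $\gamma(s)$. Its length $l$ is at most $d+\|v\|$. Let $X$ be the parallel field along $c$ with $X(1)=\dot\gamma(s)$. Put $j(u)=\sinh(\kappa lu)/\sinh(\kappa l)$, or $j(u)=u$ if $\kappa l=0$.

The curve $c_\epsilon(u)=\Exp_{c(u)}(\epsilon j(u)X(u))$ joins $z$ to $\gamma(s+\epsilon)$. So $I(\epsilon)=\int_0^1\|\dot c_\epsilon\|^2\,du$ is at least $d_\M(\gamma(s+\epsilon),z)^2$, with equality at $\epsilon=0$. The variation formulas give $I'(0)=2\ip{\dot c(1)}{\dot\gamma(s)}$ and
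\[
I''(0)\le2\|v\|^2\int_0^1(j'^2+\kappa^2l^2j^2)\,du=2\|v\|^2j'(1)\le2(1+\kappa l)\|v\|^2\le2M.
\]
Thus the continuous function $d_\M(\gamma(s),z)^2-Ms^2$ has at each point a smooth upper support function with nonpositive second derivative. It is therefore concave. At $s=0$ we may take $\dot c(1)=-q$, so its right derivative there is at most $-2\ip vq$. The claim follows.
\end{proof}

For $x,z\in A$ define
\[
e(x,z)=f(x)-f(z),\qquad D(x,z)=d_\M(x,z)+\frac{\omega}{2L}e(x,z),\qquad\Psi(x,z)=D(x,z)^2+\frac{e(x,z)}L.
\]
The function $f$ is $G$-Lipschitz on $A$ and $\omega G\le L$. Hence $\frac12d_\M\le D\le\frac32d_\M$, and $D(\cdot,z)$ is $\frac32$-Lipschitz. By \eqref{eq:smooth} at $x^*$,
\begin{equation}\label{eq:init}
\Psi(x_0,x^*)\le\tfrac94R^2+\tfrac12R^2\le3R^2.
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Let $x_t,x_{t+1},z\in A$, and write $e=e(x_t,z)$ and $D=D(x_t,z)$. There is a vector $w$, depending only on $x_t$ and $z$, such that $\|w\|\le3D+\|\nabla f(x_t)\|/L$ and
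\[
\Psi(x_{t+1},z)\le\Psi(x_t,z)-2\eta_te+\eta_t\ip{n_t}w+16(1+\omega D)\eta_t^2\|n_t\|^2.
\]
\end{lemma}
\begin{proof}
We drop the index $t$ and mark values at $x_{t+1}$ with a prime. Put $d=d_\M(x,z)$ and $\ell=\eta\|g\|$. By \eqref{eq:L}, $\ell\le r$ and $\omega\ell\le1/16$. So $x'=\Exp_xv$ with
\[
\|v+\eta g\|\le\tfrac12L_\Phi\ell^2,\qquad\|v\|\le\tfrac{33}{32}\ell.
\]
This geodesic is minimizing and hence lies in $A$. From \eqref{eq:smooth} and Lemma~\ref{lem:cos},
\begin{align}
e'-e&\le-\eta\ip g{\nabla f(x)}+2L\ell^2,\label{eq:e}\\
d'^2-d^2&\le2\eta\ip gq+2(1+\omega d)\ell^2.\notag
\end{align}
Suppose $d>0$. Since $d'-d\le(d'^2-d^2)/(2d)$,
\[
D'-D\le\eta\Big\langle g,\frac qd-\frac\omega{2L}\nabla f(x)\Big\rangle+\Big(\frac1d+2\omega\Big)\ell^2.
\]
Also $(D'-D)^2\le\frac94\|v\|^2\le3\ell^2$. Insert these bounds into $D'^2=D^2+2D(D'-D)+(D'-D)^2$, use $2D/d\le3$, and add \eqref{eq:e} divided by $L$. This gives
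\begin{equation}\label{eq:w}
\Psi'\le\Psi+\eta\ip gw+8(1+\omega D)\ell^2,\qquad w=\frac{2D}dq-\frac{1+\omega D}L\nabla f(x).
\end{equation}
If $d=0$, then $D=e=0$ and $D'^2\le3\ell^2$, so \eqref{eq:w} holds with $w=-\nabla f(x)/L$. In both cases the bound on $\|w\|$ follows from $\omega G\le L$.

The tilt helps whatever the sign of $e$: for $d>0$ we have $De/d=e+\omega e^2/(2Ld)\ge e$. Together with \eqref{eq:convex}, this yields in both cases
\[
\ip{\nabla f(x)}w\le-2e-\frac{1+\omega D}L\|\nabla f(x)\|^2.
\]
Finally, $8\ell^2\le\frac\eta L\|\nabla f(x)\|^2+16\eta^2\|n\|^2$ because $16\eta\le1/L$. Substituting both bounds into \eqref{eq:w} proves the lemma.
\end{proof}

We shall split the noise term by means of
\begin{equation}\label{eq:amgm}
16(1+\omega D)\sigma^2\eta_t^2\le\alpha D^2+c_t(\alpha),\qquad c_t(\alpha)=16\sigma^2\eta_t^2+\frac{64\,\omega^2\sigma^4\eta_t^4}\alpha,
\end{equation}
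which holds for every $\alpha>0$. For $t<T$ choose
\[
m_t=\sum_{s=0}^{T-1}\frac{\eta_s^2}{\max\{\tau_s,\tau_t\}},\qquad\alpha_t=\frac{\eta_t^2}{4\tau_tm_t},
\]
and define, backwards in time,
\[
b_T=0,\qquad b_t=\frac{b_{t+1}+2\eta_t}{1+\alpha_t},\qquad p_t=\frac1L+b_t.
\]

\begin{lemma}\label{lem:weights}
We have $p_t\ge\tau_t/2$ for $t\le T$, and $p_{t+1}\ge8\tau_t/17$ for $t<T$. Moreover,
\[
\sum_{t<T}\frac{c_t(\alpha_t)}{p_{t+1}}\le34\sigma^2V+544\,\omega^2\sigma^4W.
\]
\end{lemma}
\begin{proof}
Clearly $p_T=\tau_T$. For $t<T$, let $J=\{t,\dots,t'-1\}$ be the set of indices $s\in[t,T-1]$ with $\tau_s\ge\tau_t/2$. For $s\in J$,
\[
\tau_sm_s\ge\frac{\tau_t}2\sum_{j\in J}\frac{\eta_j^2}{\tau_t}=\frac12\sum_{j\in J}\eta_j^2.
\]
Hence $\sum_{s\in J}\alpha_s\le1/2$ and $\prod_{s\in J}(1+\alpha_s)\le2$. Unrolling the recursion gives
\[
b_t=\sum_{s=t}^{T-1}2\eta_s\prod_{j=t}^s(1+\alpha_j)^{-1}\ge\sum_{s\in J}\eta_s=\tau_t-\tau_{t'}.
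\]
If $t'=T$, then $p_t\ge\tau_t$. Otherwise $\tau_{t'}<\tau_t/2$, and so $p_t\ge\tau_t/2$.

The second claim follows from $\tau_t=\tau_{t+1}+\eta_t\le\frac{17}{16}\tau_{t+1}$. The third follows from $c_t(\alpha_t)=16\sigma^2\eta_t^2+256\,\omega^2\sigma^4\eta_t^2\tau_tm_t$ and $\sum_t\eta_t^2m_t=W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $x\in A$ define
\begin{align*}
U_t(x)&=\inf_{z\in A}\Big\{f(z)-f^*+\frac{\Psi(x,z)}{p_t}\Big\}\\
&=f(x)-f^*+\frac1{p_t}\inf_{z\in A}\big\{D(x,z)^2-b_te(x,z)\big\}.
\end{align*}
As an infimum of continuous functions, $U_t$ is measurable. It is nonnegative, because $f(z)+e(x,z)/(Lp_t)$ is a convex combination of $f(z)$ and $f(x)$. The choice $z=x$ shows that the last infimum is nonpositive. So $U_t\le f-f^*$, with equality for $t=T$.

Put
\begin{align*}
P_t(x,z)&=f(z)-f^*+\frac{\Psi(x,z)+\alpha_tD(x,z)^2-2\eta_te(x,z)}{p_{t+1}}\\
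&=f(x)-f^*+\frac{1+\alpha_t}{p_{t+1}}\big(D(x,z)^2-b_te(x,z)\big),
\end{align*}
where the second line uses $b_{t+1}+2\eta_t=(1+\alpha_t)b_t$. The same identity gives $(1+\alpha_t)p_t\ge p_{t+1}$. Since $\inf_z\{D^2-b_te\}\le0$, we obtain
\begin{equation}\label{eq:env}
\inf_{z\in A}P_t(x,z)\le U_t(x).
\end{equation}

Now fix $\xi_0,\dots,\xi_{t-1}$. For each $z\in A$, Lemma~\ref{lem:step} and \eqref{eq:amgm} give
\[
\E_tU_{t+1}(x_{t+1})\le f(z)-f^*+\frac{\E_t\Psi(x_{t+1},z)}{p_{t+1}}\le P_t(x_t,z)+\frac{c_t(\alpha_t)}{p_{t+1}}.
\]
Take the infimum over $z$, apply \eqref{eq:env}, take expectations and sum over $t$. This yields
\[
\E f(x_T)-f^*\le U_0(x_0)+\sum_{t<T}\frac{c_t(\alpha_t)}{p_{t+1}}.
\]
The choices $z=x_0$ and $z=x^*$, with \eqref{eq:init} and $p_0\ge\tau_0/2$, give $U_0(x_0)\le\min\{GR,6R^2/\tau_0\}$. Lemma~\ref{lem:weights} bounds the sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
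\textbf{Linear decay.} Here $\tau_t\ge\eta(T-t)^2/(2T)$. Hence $\tau_0\ge\eta T/2$, $V\le2\eta$, $Q\le\eta^2T$ and $W\le VQ\le2\eta^3T$. For any $\Theta\ge1+\omega R$, the choice $\eta=\min\{1/(16L),R/(\sigma\sqrt{\Theta T})\}$ therefore gives
\begin{equation}\label{eq:tuned}
\mathcal E+\sigma^2V\Theta\le\frac{2R^2}{\eta T}+4\sigma^2\eta\Theta+2\omega^2\sigma^4\eta^3T\le C\Big(\frac{LR^2}T+\sigma R\sqrt{\frac\Theta T}\Big).
\end{equation}

\textbf{Constant step.} Here
\[
V=\sum_{j=1}^T\frac{\eta^2}{1/L+j\eta}\le\eta\log(1+L\eta T),\qquad W=\sum_{j=1}^T\frac{(2j-1)\eta^4}{1/L+j\eta}\le2\eta^3T.\qedhere
\]
\end{proof}

For Theorem~\ref{thm:local} we use the exponential supermartingale with decreasing weights of Liu et al.\ \cite{LNNEN}; see also \cite{LZ}.

\begin{lemma}\label{lem:conc}
Let $Y_0,\dots,Y_T\ge0$ be adapted, with $Y_0$ deterministic, and let $a_t,\beta_t\ge0$ be constants. Suppose that for all $\lambda\ge0$ and $t<T$,
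\[
\E_t\exp(\lambda Y_{t+1})\le\exp\big(\lambda(Y_t+a_t)+\lambda^2\beta_tY_t\big).
\]
Then, with probability at least $1-\exp(-\Lambda)$,
\[
\max_tY_t\le2Y_0+2\sum_ta_t+2\Lambda\sum_t\beta_t.
\]
\end{lemma}
\begin{proof}
By enlarging $\beta_0$ and passing to a limit, we may assume $B=\sum_t\beta_t>0$. The numbers $\lambda_t=(B+\sum_{s<t}\beta_s)^{-1}$ lie in $[1/(2B),1/B]$ and satisfy $\lambda_{t+1}+\beta_t\lambda_{t+1}^2\le\lambda_t$. So $\exp(\lambda_tY_t-\sum_{s<t}\lambda_{s+1}a_s)$ is a nonnegative supermartingale. By the maximal inequality, with the stated probability, $\lambda_tY_t\le(Y_0+\sum_sa_s)/B+\Lambda$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\nu$ be the first $t\le T$ with $d_\M(x_t,x^*)>\varrho$, and let $\nu=\infty$ if there is none. Suppose $t<\min\{\nu,T\}$. Then $\|\nabla f(x_t)\|\le L\varrho$ and $\eta_t\sigma\le\sigma\sqrt Q\le\varrho/9$. The step has length at most $\frac{33}{32}\eta_t(L\varrho+\sigma)\le\varrho$. Thus $x_{t+1}\in A$, and Lemma~\ref{lem:step} applies.

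The geodesic from $x_t$ with velocity $-\nabla f(x_t)/L$ also stays in $A$ for unit time. So \eqref{eq:smooth} gives $\|\nabla f(x_t)\|^2\le2L(f(x_t)-f^*)$. From this and Hoeffding's lemma,
\begin{equation}\label{eq:hoeff}
\|w\|^2\le18D^2+\frac4L\big(f(x_t)-f^*\big),\qquad\E_t\exp\big(\lambda\eta_t\ip{n_t}w\big)\le\exp\big(\tfrac12\lambda^2\sigma^2\eta_t^2\|w\|^2\big).
\end{equation}
We apply Lemma~\ref{lem:conc} to two processes, both stopped at $\nu$. Its hypothesis is trivial for $t\ge\nu$.

\textbf{Confinement.} Take $z=x^*$. Then $e\ge0$, so $d_\M(\cdot,x^*)^2\le\Psi(\cdot,x^*)$ on $A$ and $\|w\|^2\le18\Psi(x_t,x^*)$. Put
\[
\alpha_t'=\frac{\eta_t^2}{2Q},\qquad\pi_t=\prod_{s<t}(1+\alpha_s')\in[1,2],\qquad Y_t=\frac{\Psi(x_t,x^*)}{\pi_t}.
\]
Lemma~\ref{lem:step} and \eqref{eq:amgm} give $Y_{t+1}\le Y_t+c_t(\alpha_t')+\eta_t\ip{n_t}w/\pi_{t+1}$. By \eqref{eq:hoeff}, Lemma~\ref{lem:conc} applies with $a_t=c_t(\alpha'_t)$ and $\beta_t=9\sigma^2\eta_t^2$. Hence, with probability at least $1-\delta/2$, for all $t\le T$,
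\[
d_\M(x_{t\wedge\nu},x^*)^2\le4\big(3R^2+16\sigma^2Q+128\,\omega^2\sigma^4Q^2\big)+36\sigma^2Q\Lambda\le\varrho^2,
\]
where we used $\Lambda\ge\log2$. On this event $\nu=\infty$.

\textbf{Objective error.} Take $Y_t=U_t(x_t)$. With $\gamma_t=(1/L-2\eta_t)/p_{t+1}\in[7/(8Lp_{t+1}),1]$,
\[
P_t(x_t,z)=(1-\gamma_t)(f(z)-f^*)+\gamma_t(f(x_t)-f^*)+\frac{(1+\alpha_t)D^2}{p_{t+1}}.
\]
So $\|w\|^2\le18p_{t+1}P_t(x_t,z)$. Put $a_t=c_t(\alpha_t)/p_{t+1}$ and $\beta_t=9\sigma^2\eta_t^2/p_{t+1}$. For every $z\in A$, Lemma~\ref{lem:step}, \eqref{eq:amgm} and \eqref{eq:hoeff} give
\[
\E_t\exp(\lambda Y_{t+1})\le\exp\big(\lambda a_t+(\lambda+\lambda^2\beta_t)P_t(x_t,z)\big).
\]
Taking the infimum over $z$ and using \eqref{eq:env} verifies the hypothesis of Lemma~\ref{lem:conc}. By Lemma~\ref{lem:weights}, $\sum_t\beta_t\le20\sigma^2V$ and $Y_0+\sum_ta_t\le544\,\mathcal E$. So $Y_{T\wedge\nu}\le C(\mathcal E+\sigma^2V\Lambda)$ with probability at least $1-\delta/2$. A union bound proves the first statement.

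For the tuned schedule, $\sigma^2Q(1+\omega R+\Lambda)\le R^2$, so $\varrho\le39R$. The rate follows from \eqref{eq:tuned} with $\Theta=1+\omega R+\Lambda$.
\end{proof}

\section{Worst-Case Examples}\label{sec:lower}

\subsection{Drift Caused by the Mirror Map}
Separable Huber functions with sign noise are extremal for Euclidean stochastic gradient descent \cite{GS}. We combine such functions with quadratic shears as mirror maps. For $\lambda>0$ and $\ell\ge0$, let
\[
\hub_{\lambda,\ell}(u)=\begin{cases}\lambda u^2/2,&|u|\le\ell,\\ \lambda\ell(|u|-\ell/2),&|u|>\ell.\end{cases}
\]
This function is convex, $\lambda$-smooth and $\lambda\ell$-Lipschitz. A gradient step of size $\eta\le1/\lambda$ multiplies $u$ by a factor in $[1-\eta\lambda,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Blocks.} For $1\le k\le K=\lceil\log_2(L\tau_0)\rceil$, put
\[
I_k=\{t<T:2^{k-1}<L\tau_t\le2^k\},\qquad\lambda_k=2^{-k-1}L,\qquad Q_k=\sum_{t\in I_k}\eta_t^2.
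\]
For $t\in I_k$ we have $\frac14<\lambda_k\tau_t\le\frac12$. Therefore
\begin{equation}\label{eq:blocks}
\prod_{s=t}^{T-1}(1-\eta_s\lambda_k)\ge\frac12\quad(t\in I_k),\qquad\lambda_kQ_k\le\frac1{32L}.
\end{equation}
Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we also have
\begin{equation}\label{eq:VW}
V\le4\sum_k\lambda_kQ_k,\qquad W\le4\sum_{j,k}2^{-|j-k|/2}\sqrt{\lambda_j\lambda_k}\,Q_jQ_k\le24\sum_k\lambda_kQ_k^2.
\end{equation}
Set $\varsigma=\sigma/3$, $\ell_k=\varsigma\sqrt{Q_k}$, $B_k=\omega\varsigma^2Q_k/2$ and $M_k=\lambda_kB_k$. By \eqref{eq:blocks}, $\sum_k\lambda_k^2\ell_k^2\le G^2/64$ and $M_k\le G/64$.

To respect the gradient bound, we create drift only in some blocks. Let $k_0$ be the largest index with $\sum_{k\ge k_0}M_k^2\ge G^2/64$, and let $k_0=1$ if there is none. Then $\sum_{k\ge k_0}M_k^2\le G^2/16$. If $k_0>1$, then
\[
\sum_{k<k_0}\frac{M_k^2}{\lambda_k}\le\frac{G^2}{64\lambda_{k_0}}\le\sum_{k\ge k_0}\frac{M_k^2}{\lambda_k}.
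\]
So in all cases
\begin{equation}\label{eq:half}
\sum_{k\ge k_0}\lambda_kB_k^2\ge\frac12\sum_k\lambda_kB_k^2.
\end{equation}

\textbf{The instance.} Use coordinates $x=(y,a,u_1,\dots,u_K,v_1,\dots,v_K)$ on $\mathbb R^{2K+2}$, with unit vectors $\mathbf e_y,\mathbf e_a,\dots$. Put $\bar\lambda=1/(2\tau_0)$, $\bar\ell=\frac12\min\{R,G\tau_0\}$ and
\[
f(x)=\hub_{\bar\lambda,\bar\ell}(y)+\sum_{k=1}^K\hub_{\lambda_k,\ell_k}(u_k)+\sum_{k=k_0}^K\hub_{\lambda_k,B_k}(v_k).
\]
Then $f$ is convex and $L$-smooth, $\|\nabla f\|\le G/2$, and $x^*=0$ is a minimizer with $f^*=0$. Start at $x_0=R\mathbf e_y$.

For $t\in I_k$, take the global diffeomorphism $\varphi_t(x)=x-\frac\omega2a^2\mathbf e_{v_k}$, with addition as the retraction. A direct computation gives
\[
\hat{\mathcal R}^t_x(w)=x+w+\tfrac\omega2\ip w{\mathbf e_a}^2\mathbf e_{v_k}.
\]
So Assumption~\ref{a:R} holds with $L_\Phi=\omega$ and $r=\infty$.

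Let $R=y_0>y_1>\dots>y_T$ be the gradient descent sequence for $\hub_{\bar\lambda,\bar\ell}$ with steps $\eta_t$. It serves as a clock, so that the oracle need not depend on time. With $\xi$ uniform on $\{\pm1\}$, define
\[
\nabla f(x,\xi)=\nabla f(x)+\varsigma\xi(\mathbf e_a+\mathbf e_{u_k})\qquad\text{if }y=y_t\text{ for some }t\in I_k,
\]
and $\nabla f(x,\xi)=\nabla f(x)$ otherwise. Assumption~\ref{a:g} holds, and the $y$-coordinate of $x_t$ is $y_t$.

\textbf{The three terms.} First, $y_T\ge(1-\bar\lambda\tau_0)R=R/2\ge\bar\ell$. Hence
\[
\hub_{\bar\lambda,\bar\ell}(y_T)\ge\tfrac14\bar\lambda\bar\ell R=\tfrac1{16}\min\{GR,R^2/\tau_0\}.
\]

Next, fix $k$ with $\ell_k>0$. The coordinate $u_k$ is zero before the block $I_k$. Each step contracts it by a factor in $[1-\eta_t\lambda_k,1]$, and for $t\in I_k$ then adds an independent increment $\pm\varsigma\eta_t$. Induction on the second and fourth moments, with \eqref{eq:blocks}, shows that at time $T$,
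\[
\ell_k^2/4\le\E u_k^2\le\ell_k^2,\qquad\E u_k^4\le3\ell_k^4.
\]
H\"older's inequality gives $\E|u_k|\ge(\E u_k^2)^{3/2}(\E u_k^4)^{-1/2}\ge\ell_k/14$. By Jensen's inequality, $\E\,\hub_{\lambda_k,\ell_k}(u_k)\ge\lambda_k\ell_k^2/392$. By \eqref{eq:VW}, these terms sum to at least $\sigma^2V/C$.

Finally, $v_k$ receives the deterministic increment $\omega\varsigma^2\eta_t^2/2$ for each $t\in I_k$. By \eqref{eq:blocks}, $v_k\ge B_k/2$ at time $T$. For $k\ge k_0$ it contributes at least $\lambda_kB_k^2/8$ to $f(x_T)$. By \eqref{eq:VW} and \eqref{eq:half}, these terms sum to at least $\omega^2\sigma^4W/C$. Thus $\E f(x_T)\ge\mathcal E/C$.

\textbf{The best schedule.} The upper bound in \eqref{eq:inf} follows from \eqref{eq:tuned} and from letting all steps tend to zero. For the lower bound we may assume $R^2/\tau_0\le GR$. Put $S=\sum_t\eta_t\le T/(16L)$. If $S\le1/L$, then $\mathcal E\ge LR^2/2$. Otherwise $\tau_0\le2S$. Since $V\ge Q/\tau_0$, $W\ge Q^2/\tau_0$ and $Q\ge S^2/T$,
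\[
2\mathcal E\ge\frac{R^2}S+\frac{\sigma^2S}T+\frac{\omega^2\sigma^4S^3}{T^2}\ge\max\Big\{\frac{16LR^2}T,\ \frac{\sigma R}{\sqrt T},\ \sigma R\sqrt{\frac{\omega R}T}\Big\}.
\]
The last two entries are weighted geometric means of the summands.
\end{proof}

\subsection{Drift Caused by Curvature}
We now build a manifold on which the noise pushes the iterates along the level sets of $f$, toward a region where the gradient is small. We use the following standard facts on warped products \cite{BO}, \cite[Chapter 7]{ON}. Let $h:\mathbb R^2\to\mathbb R$ be smooth, and give $\M=\mathbb R^2\times\mathbb R$, with points $(b,\vartheta)$, the metric $\|db\|^2+e^{2h(b)}d\vartheta^2$. Then $\M$ is complete, and:
\begin{enumerate}
\item[(i)] Every tangent plane has an orthonormal basis $X+Z,\,Y$ with $X,Y$ tangent to $\mathbb R^2$ and $Z$ tangent to $\mathbb R$. Its curvature is $-\|Z\|^2\big(\nabla^2h[Y,Y]+\ip{\nabla h}Y^2\big)$.
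\item[(ii)] If $f$ depends only on $b$, its Riemannian Hessian is block diagonal. The blocks are the Euclidean Hessian $\nabla^2f$ and the scalar $\ip{\nabla f}{\nabla h}$.
\item[(iii)] Along a geodesic, $e^{2h}\dot\vartheta$ is constant and $\ddot b=e^{2h}\dot\vartheta^2\nabla h$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
It suffices to treat $R=10$ and $\sigma=1$. The general case follows on multiplying distances by $R/10$ and $f$ by $\sigma R/10$, which leaves $\kappa R$ unchanged. Thus $0\le\eta_t\le10$. Put
\[
\mu=\frac\kappa3\ge1,\qquad\varepsilon=\frac1{100\,(12+\sqrt{T/\mu})}.
\]

\textbf{Two functions with orthogonal gradients.} In polar coordinates $(\rho,\theta)$ on $\mathbb R^2$, with $\theta\in[-\pi,\pi]$, define
\[
N=\rho(1+\cos^2\theta),\qquad F=N-2\rho\cos\theta=4\rho\sin^4\tfrac\theta2,\qquad H=\rho\cos\tfrac\theta2.
\]
A function $\rho\,m(\theta)$ has gradient $(m,m')$ in the polar frame, and its Hessian has eigenvalues $0$ and $(m+m'')/\rho$. So for $\rho>0$ we have $\|\nabla N\|^2\le5$ and $0\preceq\nabla^2N\preceq(3/\rho)I$. Where $H>0$,
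\begin{gather}
\ip{\nabla F}{\nabla H}=0,\qquad\tfrac12\le\|\nabla H\|\le1,\qquad0\preceq\nabla^2H\preceq\tfrac3{4\rho}I,\label{eq:FH}\\
\|\nabla F\|^2\le64\sin^6\tfrac\theta2\le\min\big\{64,\ 8(F/H)^{3/2}\big\}.\label{eq:gradF}
\end{gather}

\textbf{The instance.} Choose a smooth function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi(u)=u-2$ on $[3,\infty)$ and $0\le\chi''\le1$. Then $0\le\chi'\le1$ and $\chi(u)\ge u-2$. Put
\[
h=2\mu\,\chi(H-2),\qquad f=\varepsilon\big(\chi(N)+2-2\rho\cos\theta\big).
\]
Both functions are smooth and convex on $\mathbb R^2$, with
\[
\|\nabla h\|\le2\mu,\qquad\nabla^2h\preceq4\mu I,\qquad\|\nabla f\|\le5\varepsilon,\qquad\nabla^2f\preceq11\varepsilon I.
\]
For the last bound, note that $\chi'(N)\ne0$ implies $\rho>1/2$. By (i), the curvature lies in $[-8\mu^2,0]\subset[-\kappa^2,0]$, so $\M$ is a Hadamard manifold.

We have $f\ge\varepsilon F\ge0$, and $f=\varepsilon F$ for $\rho\ge3$. Where $\nabla h\ne0$ we have $\rho\ge H>3$. So \eqref{eq:FH} gives $\ip{\nabla f}{\nabla h}=0$ everywhere. By (ii), $f$ is geodesically convex and $11\varepsilon$-smooth on $\M$, and $11\varepsilon\le1/10$.

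In the coordinates $(\rho,\theta,\vartheta)$ take $x_0=(8,\pi/2,0)$ and $x^*=(6,0,0)$. Then $f(x^*)=0$, $d_\M(x_0,x^*)=10$, $F(x_0)=8$ and $H(x_0)>5$. The oracle is
\[
\nabla f(x,\xi)=\nabla f(x)+\xi e^{-h}\partial_\vartheta,\qquad\xi\text{ uniform on }\{\pm1\}.
\]
It is unbiased, has variance $1$, and has norm at most $2$.

\textbf{The noise increases $H$.} Suppose $H(x_t)\ge5$. Let $b(s)$ be the base component of $\Exp_{x_t}(-sg_t)$, and put $\psi(s)=h(b(s))-h(b(0))$. Then $\psi(0)=0$ and $\psi'(0)=-\ip{\nabla h}{\nabla f}=0$. By (iii), $\ddot b=e^{-2\psi}\nabla h$ for either sign of $\xi_t$. Hence
\[
\psi''=\nabla^2h[\dot b,\dot b]+e^{-2\psi}\|\nabla h\|^2\ge0.
\]
So $\psi$ is nondecreasing, and $b(s)$ stays in $\{H\ge5\}$. There $h=2\mu(H-4)$ and $\|\nabla h\|\ge\mu$, so $\psi''\ge\mu^2e^{-2\psi}$.

Multiplying by $2\psi'$ and integrating gives $\psi'^2\ge\mu^2(1-e^{-2\psi})$. Thus $(\operatorname{arcosh}e^\psi)'\ge\mu$ for $s>0$, that is, $\psi(s)\ge\log\cosh(\mu s)$. Since $\log\cosh u\ge\frac13\min\{u^2,u\}$ for $u\ge0$,
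\[
H(x_{t+1})-H(x_t)\ge\Delta_t:=\tfrac16\min\{\mu\eta_t^2,\eta_t\}.
\]
By induction, $H(x_t)\ge Z_t:=5+\sum_{s<t}\Delta_s$.

As $\Delta_t\le2$, we have $Z_{t+1}\le\frac75Z_t$. Comparison with integrals gives
\[
\sum_t\Delta_tZ_t^{-3/2}\le2\int_5^\infty u^{-3/2}du\le2,\qquad\sum_t\Delta_tZ_t^{-3}\le3\int_5^\infty u^{-3}du\le\tfrac16.
\]
If $\mu\eta_t>1$, then $\eta_t=6\Delta_t$. Otherwise $\eta_t^2=6\Delta_t/\mu$. Applying the Cauchy--Schwarz inequality to the steps of the second kind, we get
\begin{equation}\label{eq:budget}
\sum_{t<T}\eta_tZ_t^{-3/2}\le12+\sqrt{T/\mu}=\frac1{100\,\varepsilon}.
\end{equation}

\textbf{The objective stays large.} Write $F_t=F(x_t)$, so that $f(x_t)=\varepsilon F_t$. The noise is orthogonal to $\nabla f$, so convexity gives
\[
F_{t+1}\ge F_t-\varepsilon\eta_t\|\nabla F(x_t)\|^2.
\]
Suppose $F_t<8$ for some $t\le T$, and let $s<t$ be the last index with $F_s\ge8$. By \eqref{eq:gradF}, step $s$ lowers $F$ by at most $640\,\varepsilon\le1$. Each step $j$ with $s<j<t$ lowers it by at most $182\,\varepsilon\eta_jZ_j^{-3/2}$. By \eqref{eq:budget}, these latter losses total at most $2$. Hence $F_t\ge5$ for all $t\le T$. In the original units, $\mu=\kappa R/30$ and
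\[
f(x_t)-f^*\ge\frac{\sigma R}{10}\cdot5\varepsilon=\frac{\sigma R}{200\big(12+\sqrt{30T/(\kappa R)}\big)}\ge\frac{\sigma R}{4000}\min\Big\{1,\sqrt{\frac{\kappa R}T}\Big\}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}
We have identified the worst-case error of the last iterate of SRMD, up to universal constants, for every admissible schedule. The best rate is $T^{-1/2}$. Curvature and inexact geodesics together multiply its stochastic term by $\sqrt{1+(\kappa+L_\Phi)R}$, and each of the two contributions is necessary.

Our lower bounds concern SRMD, and do not address other first-order methods. Our admissibility condition contains $\kappa G$, unlike the step-size condition of \cite{JST}. For fixed $\sigma>0$ it is inactive for the tuned schedules once $T$ is large, but the worst case of individual schedules with larger steps is not determined here. It would also be useful to know whether the geometric term disappears under structural assumptions on the noise, such as a finite-sum form.

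\end{document}
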